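# A Short Proof of the $(\delta D\log s)^s$ Bound for Minimum-Size Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum-size decision tree problem (MSDT), we are given $n$ labeled examples in $\mathbb{R}^d$ and seek an error-free decision tree with the smallest number $s$ of cuts. Staus et al. [AAAI '25] showed that MSDT can be solved in $\mathcal{O}((\delta D\log s)^s\cdot sn)$ time, where $D$ bounds the number of values per dimension and $\delta$ bounds the number of dimensions in which two differently labeled examples differ. Their proof combines the witness-tree algorithm of Komusiewicz et al. [ICML '23] with a framework of subset constraints and an exchange argument on optimal trees. We give a self-contained proof that replaces these ingredients by one short induction, in which each new cut is placed above a lowest common ancestor. As a by-product, the factor $\log s$ can be lowered to $\mathcal{O}(\log s/\log\log s)$.

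## 1 Introduction

A decision tree classifies points by a sequence of threshold tests, called cuts. Finding a tree that makes no error on a given data set and has the smallest number $s$ of cuts is NP-hard (Hyafil and Rivest 1976; Ordyniak and Szeider 2021). The problem is, however, fixed-parameter tractable with respect to $s$, the largest domain size $D$, and the largest number $\delta$ of dimensions in which two differently labeled examples differ (Ordyniak and Szeider 2021). In fact, $s$ and $\delta$ suffice (Eiben et al. 2023).

Komusiewicz et al. (2023) obtained a running time of $(\delta Ds)^s$ times a polynomial by means of *witness trees*. Their algorithm stores an example, the witness, at every leaf. It picks a misclassified example, guesses a cut that separates this example from the witness of its leaf, and guesses where to insert the cut on the path to that leaf. Related branching algorithms exist for other models (Ordyniak et al. 2024; Komusiewicz et al. 2025). Staus et al. (2025) showed that logarithmically many insertion points suffice. This gives their main theoretical result, which we reprove here.

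**Theorem 1.1** (Staus et al. 2025). *MSDT can be solved in $\mathcal{O}((\delta\cdot D\cdot\log s)^s\cdot s\cdot n)$ time.*

For $s=1$, where this expression vanishes, read $\log s$ as $1$.

To our knowledge, the original proof is the only published one. It starts from the correctness of the witness-tree algorithm, which rests on a case analysis for reordering insertions. It then introduces subset constraints and shows, using the order in which branches are explored, that some optimal tree satisfies all of them. This requires an exchange argument that moves subtrees within an optimal tree. Finally, it contracts the error-free parts of the current tree and branches at a shallow leaf of the result.

We keep the witnesses and insertions of Komusiewicz et al. and the shallow-leaf idea of Staus et al., so our branching (Section 3) is essentially theirs. What is new is the proof that it is correct (Section 4), which has two ingredients. First, we use a weaker invariant. The current tree takes its cuts from a fixed optimal tree $T$ but may arrange them differently, and only leaves that still contain an error restrict the arrangement. Second, we specify the position of each new cut directly: it goes above the lowest common ancestor of those leaves that contain an error and whose witnesses meet this cut in $T$. Such an ancestor is automatically one of the few positions that the algorithm tries. Thus $T$ is never modified, no constraints are recorded, and the order of the branches is irrelevant.

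Section 5 bounds the running time and completes the proof. Section 6, which is not needed for Theorem 1.1, derives a slightly better bound from the same invariant.

## 2 Preliminaries

A *data set* $(E,\lambda)$ consists of a set $E\subseteq\mathbb{R}^d$ of $n$ *examples* and their *classes* $\lambda\colon E\to\{\text{blue},\text{red}\}$. Let $D$ be the largest number of distinct values in one dimension. Let $\delta$ be the largest number of dimensions in which a red and a blue example differ. Taking this maximum over all pairs can only increase $\delta$, so our bounds also hold under that definition. We assume that both classes occur, since otherwise one leaf suffices. Hence $\delta\ge1$ and $D\ge 2$.

Let $\mathsf{Thr}(i)$ contain all values that occur in dimension $i$, except the largest. A *cut* is a pair $(i,t)$ with $t\in\mathsf{Thr}(i)$. An example $e$ is on its *left side* if $e[i]\le t$, and on its *right side* otherwise. A cut *separates* two examples if they are on different sides. At most $\delta D$ cuts separate a given red example from a given blue one.

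A *decision tree* is a rooted tree in which each inner vertex has a cut, a left child, and a right child, and each leaf has a class. Its *size* is the number of inner vertices. The *path* of an example starts at the root and turns, at each inner vertex, to the side of the cut that contains the example. The example is *assigned* to the leaf where its path ends, and it is *dirty* if that leaf has the wrong class. A leaf is *dirty* if a dirty example is assigned to it, and *clean* otherwise. A tree is *perfect* if all of its leaves are clean.

> **Minimum-Size Decision Tree (MSDT)**
> *Instance:* A data set $(E,\lambda)$.
> *Task:* Compute a perfect decision tree of minimum size.

Throughout, $s$ denotes this minimum size, and $\log$ has base $2$. As is necessary for a bound that does not involve $d$, running times exclude one $\mathcal{O}(nd)$-time pass for reading the input. The statement marked with (★) is proved in the appendix.

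## 3 The algorithm

**Witness trees and insertions.** A *witness tree* is a decision tree in which every leaf $\ell$ stores an example $\mathsf{wit}(\ell)$ whose class is the class of $\ell$. Unlike Komusiewicz et al., we do not require that $\mathsf{wit}(\ell)$ is assigned to $\ell$.

Let $v$ be a vertex of a witness tree $W$, let $c$ be a cut, and let $e$ be an example. The tree $\mathsf{Insert}(W,v,c,e)$ is obtained by putting a new inner vertex with cut $c$ in the place of $v$. Its child on the side of $e$ is a new leaf with witness $e$ and class $\lambda(e)$. Its other child is $v$, which keeps its subtree. Old leaves can only lose examples in an insertion, so *clean leaves stay clean*.

**Description of the algorithm.** A *fork* is an inner vertex that has a dirty leaf in both of its subtrees. Let $W_0$ be a single leaf with an arbitrary witness. We call $\mathsf{Grow}(W_0,b)$ for $b=1,2,\dots$ and output the first tree that is returned.

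> **Algorithm 1:** $\mathsf{Grow}(W,b)$
>
> 1. If $W$ is perfect, return $W$.
> 2. If $W$ has size $b$, return $\bot$.
> 3. Choose a dirty leaf $\ell$ with the fewest forks above it, and a dirty example $e$ assigned to $\ell$.
> 4. For each cut $c$ that separates $e$ and $\mathsf{wit}(\ell)$, and each vertex $v$ that is $\ell$ or a fork above $\ell$, call $\mathsf{Grow}(\mathsf{Insert}(W,v,c,e),b)$. If the call returns a tree, return that tree.
> 5. Return $\bot$.

Every returned tree is perfect and has size at most $b$. For correctness, it remains to show that some tree is returned when $b=s$.

## 4 Correctness

Fix a perfect decision tree $T$ of size $s$. For a leaf $\ell$ of a witness tree, let $P_\ell$ be the path of $\mathsf{wit}(\ell)$ *in $T$*. We call these paths the *witness paths*. Two paths *part* at a vertex if one turns left there and the other turns right.

**Definition 4.1.** A witness tree $W$ is *guided* if its inner vertices can be identified with distinct inner vertices of $T$, with the same cuts, such that the following holds.

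1. The inner vertices of $W$ are exactly the vertices of $T$ at which two witness paths part.
2. If $\ell$ is a dirty leaf of $W$ and $P_\ell$ turns left (right) at a vertex $z$ that belongs to $W$, then $\ell$ lies in the left (right) subtree of $z$ in $W$.

Property 1 is the way in which a Patricia trie selects its inner vertices (Morrison 1968). In contrast to such a trie, $W$ need not inherit the ancestor relation of $T$. Property 2 only says that a dirty leaf lies behind every known cut that its witness meets in $T$.

**Lemma 4.2.** *Let $W$ be guided, and let $e$ be a dirty example assigned to the leaf $\ell$. Then there are a cut $c$ separating $e$ and $\mathsf{wit}(\ell)$ and a vertex $v$, which is $\ell$ or a fork above $\ell$, such that $\mathsf{Insert}(W,v,c,e)$ is guided.*

*Proof.* **The cut.** Let $Q$ be the path of $e$ in $T$. Since $T$ is perfect and $e$ and $\mathsf{wit}(\ell)$ have different classes, $Q$ and $P_\ell$ part at some vertex $u$. Let $c$ be the cut of $u$. The vertex $u$ does not belong to $W$. Otherwise, by Property 2, every example assigned to $\ell$, including $e$, would be on the same side of $c$ as $\mathsf{wit}(\ell)$. Hence, by Property 1,

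$$\text{every witness path of } W \text{ that visits } u \text{ turns there as } P_\ell \text{ does.} \tag{1}$$

In particular, $Q$ follows $P_\ell$ down to $u$ and meets no witness path of $W$ below $u$.

**The position.** Let $A$ be the set of dirty leaves of $W$ whose witness paths visit $u$, and let $v$ be the lowest common ancestor of $A$ in $W$. Note that $\ell\in A$. If $A=\{\ell\}$, then $v=\ell$. Otherwise both subtrees of $v$ contain a leaf of $A$, so $v$ is a fork above $\ell$. Let $W'=\mathsf{Insert}(W,v,c,e)$, and identify the new inner vertex with $u$.

**The invariant.** The only new witness path is $Q$, so $u$ is the only new vertex at which witness paths part. This gives Property 1. For Property 2, consider a dirty leaf $\ell'$ of $W'$ and an inner vertex $z$ of $W'$ on $P_{\ell'}$.

*Case 1: $\ell'$ is an old leaf.* Then $\ell'$ is also dirty in $W$. If $z\ne u$, the property is inherited from $W$. If $z=u$, then $\ell'\in A$, so $\ell'$ lies in the subtree rooted at $v$. This subtree is attached to $u$ on the side of $\mathsf{wit}(\ell)$, which is the required side by (1).

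*Case 2: $\ell'$ is the new leaf.* If $z=u$, the property holds by construction. Otherwise $z$ lies on $Q$ and, by Property 1, on a witness path of $W$. Thus $z$ is above $u$ in $T$, and all paths that visit $u$ turn the same way at $z$, say left. By Property 2 for $W$, the left subtree of $z$ in $W$ contains all of $A$. It therefore contains the lowest common ancestor $v$, and after the insertion it contains $\ell'$. ∎

The tree $W_0$ is guided. By Lemma 4.2, every guided tree that is not perfect has a guided extension among the trees considered in Line 4. The inner vertices of this extension are distinct inner vertices of $T$, so the tree being extended has size less than $s$ and is not rejected in Line 2 when $b=s$. The size grows with each insertion, so following guided extensions leads to a perfect tree. Hence $\mathsf{Grow}(W_0,s)$ returns a tree.

## 5 Running time

**Lemma 5.1.** *If a tree with $k$ leaves is not perfect, then some dirty leaf has at most $\log k$ forks above it.*

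*Proof.* Walk down from the root, always entering a subtree that contains a dirty leaf. At a fork, enter the subtree with fewer dirty leaves, breaking ties arbitrarily. Each fork at least halves the number of dirty leaves in the current subtree. This number starts at $k$ or less and ends at $1$. ∎

*Proof of Theorem 1.1.* By Section 4, the algorithm stops at $b=s$ with an optimal tree.

**Number of calls.** A call at recursion depth $k-1$ receives a tree with $k$ leaves. By Lemma 5.1, it makes at most $\delta D(1+\log k)=\delta D\log(2k)$ recursive calls. For each $b$, the number of calls at depth $t$ is thus at most

$$N_t=\prod_{k=1}^{t}\delta D\log(2k).$$

Every factor is at least $2$, so there are at most $2N_b$ calls for the bound $b$ and at most $4N_s$ calls overall. The function $\ln(\log x)$ is concave for $x>1$, and the numbers $2,4,\dots,2s$ have mean $s+1$. Jensen's inequality gives

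$$N_s\le(\delta D\log(s+1))^s.$$

This is the required count for $s=1$. For $s\ge2$, we have $\log(s+1)/\log s\le 1+1/(s\ln s)$, and the $s$th power of this is at most $\exp(1/\ln 2)<5$. Hence $N_s\le5(\delta D\log s)^s$.

**Time per call.** Assigning all examples to leaves takes $\mathcal{O}(sn)$ time. Building the tree that a call receives, and finding its forks and the leaf $\ell$, takes $\mathcal{O}(s)$ further time.

It remains to list the cuts in Line 4 without scanning all $d$ dimensions. While reading the input, store for each example the sorted list of dimensions in which it differs from the first example. Each list has at most $2\delta$ entries, because two examples of one class both differ from any example of the other class in at most $\delta$ dimensions. From these lists, all sets $\mathsf{Thr}(i)$ are computed once in $\mathcal{O}(n\delta D)$ time. Merging the lists of $e$ and $\mathsf{wit}(\ell)$ then yields the separating cuts in $\mathcal{O}(\delta D)$ time. Only calls at depth less than $b$ reach Line 4, so this costs $\mathcal{O}(\delta DN_{b-1})\subseteq\mathcal{O}(N_b)$ time for the bound $b$.

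The total running time is $\mathcal{O}(N_s\cdot sn)$, as claimed. ∎

## 6 An improved bound

Property 2 demands nothing of clean leaves. This permits the following pruning of Line 4.

**Rule 6.1.** For each cut $c$, among the candidates $v$ for which the new leaf would be clean, try only the one closest to the root. Try all other candidates as before.

A branch that creates a clean leaf is now determined by its cut. A branch that creates a dirty leaf close to the root leaves few positions for the next step. Together, these two effects save a factor of order $\log\log s$ per cut.

**Theorem 6.2 (★).** *There is a constant $\gamma$ such that, for $s\ge4$, MSDT can be solved in $\mathcal{O}((\gamma\cdot\delta D\log s/\log\log s)^s\cdot sn)$ time.*

## 7 Outlook

We have derived the bound of Staus et al. from one invariant and one choice of a lowest common ancestor. We close with an extension, a limitation, and a question.

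First, the proofs do not use that there are only two classes. They apply to any number of classes if $\delta$ is taken over all pairs of differently labeled examples.

Second, a guided tree may have a different shape from $T$. Our argument therefore controls the size of the computed tree but not its depth.

Finally, we do not know whether the base of the running time has to depend on $s$. Can MSDT be solved in $(\gamma\delta D)^s$ times polynomial time for some constant $\gamma$?

## Appendix: Proof of Theorem 6.2

We run Algorithm 1 with Rule 6.1.

**Correctness.** Let $c$, $A$, and $v$ be as in the proof of Lemma 4.2. If the rule discards $v$, then it keeps an ancestor $v'$ of $v$ for which the new leaf is clean. The tree $\mathsf{Insert}(W,v',c,e)$ is also guided. Indeed, Property 1 does not depend on the position, Case 1 only uses that $A$ lies in the subtree at the chosen position, and Case 2 does not occur.

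**Labeling the branches.** Let $L=\lfloor\log s\rfloor\ge2$. Label a branch with $*$ if its new leaf is clean. Otherwise label it with the number $j$ of forks strictly above $v$ in $W$, where $0\le j\le L$ by Lemma 5.1. Within one call, the cut and the label determine the branch.

An insertion turns no old vertex into a fork: clean leaves stay clean, and any subtree of an old vertex that gains the new leaf already contained the dirty leaf $\ell$. After a branch with label $j$, the new leaf is therefore a dirty leaf with at most $j+1$ forks above it. By Line 3, the next label is $*$ or at most $j+1$.

**Counting label sequences.** A *run* is a sequence $j_1,\dots,j_r$ in $\{0,\dots,L\}$ with $j_{i+1}\le j_i+1$ for all $i<r$. In a run, the numbers $j_i-2i$ strictly decrease and lie in $\{-2r,\dots,L-2\}$. So there are at most $\binom{L+2r}{r}$ runs of length $r$. Put $x=(\ln L)/(2L)\le1$ and $B=4/x=8L/\ln L$. By the binomial theorem,

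$$\binom{L+2r}{r}\le\frac{(1+x)^{L+2r}}{x^r}\le \exp(xL)\left(\frac4x\right)^r=\sqrt L\,B^r\le B^{r+1}.$$

A label sequence of length $t$ with $*$ at exactly $m$ prescribed places consists of $m+1$ possibly empty runs of total length $t-m$. There are at most $B^{t+1}$ such sequences, and there are $2^t$ ways to prescribe the places. Hence, for each $b$, there are at most $M_t=B(2B\delta D)^t$ calls at depth $t$.

**Total time.** To apply the rule to a cut $c$, consider the examples on the side of $e$ whose class is not $\lambda(e)$, and mark all vertices on their paths in $W$. The new leaf is clean exactly if $v$ is unmarked. This takes $\mathcal{O}(sn)$ time per cut, and thus $\mathcal{O}(M_{b-1}\cdot\delta D\cdot sn)\subseteq\mathcal{O}(M_b\cdot sn)$ time for the bound $b$. The remaining work is as in Section 5, with $M_t$ in place of $N_t$, so the total is $\mathcal{O}(M_s\cdot sn)$. Since $B=\mathcal{O}(\log s/\log\log s)$ and the leading factor $B$ is $\mathcal{O}(2^s)$, the theorem follows. ∎
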